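# Posterior Sampling Makes Near-Optimal Use of Offline Preferences, and Noisy Raters Beat Perfect Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from human feedback (RLHF) often starts from a fixed set of pairwise preferences and continues online with numerical scores. Existing upper bounds do not say how much the preferences are worth, or whether any algorithm extracts their full value. We answer both questions for $K$-armed bandits whose arms are i.i.d. under the prior. Posterior sampling, warm-started with $O(N\log KT)$ random comparisons, makes at most polylogarithmically more mistakes in $T$ rounds than the best policy given any $N$ comparisons chosen in advance, apart from the cost of separating the two best arms. This holds for every atomless prior, every monotone model of rater error and every level of Bradley–Terry noise. In the Gaussian competence model we deduce Bayes-optimal regret up to logarithmic factors, and we compute its exact exponent. The exponent can worsen as the rater becomes more deliberate. A flawless rater leaves regret $\tilde\Omega(\min\{T,K,K^2/N\})$, while $\tilde O(K)$ comparisons from a suitably noisy rater give polylogarithmic regret. A simple policy comes arbitrarily close to the optimal exponent without knowing the rater's competence.

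## 1 Introduction

Generative models are commonly aligned with two kinds of feedback. Human raters compare pairs of outputs in batches, and a user or an automatic rater later scores outputs online. The comparisons should shorten the online phase, by an amount that depends on their number and on the rater.

Agnihotri, Jain, Ramachandran and Wen [1] formalized this as a Bayesian bandit problem. Following Hao et al. [2], they describe the rater by a *deliberateness* $\beta$ and a *knowledgeability* $\lambda$. Their algorithm, warmPref-PS, is posterior sampling conditioned on the offline comparisons. They give an upper bound on its regret, and their condition for the data to single out the best of $K$ arms asks for more than $K^2$ comparisons. Their analysis and their ten-armed experiments suggest that a more deliberate rater is more useful. They give no lower bound, so it is open whether the algorithm uses the data as well as possible.

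The difficulty is that comparisons couple the arms. Pulling one arm reveals something about every arm it was compared with. Under correlated priors, posterior sampling can be far from optimal, because it never pulls an arm only for information [3]. We show that a logarithmic factor more random comparisons makes up for everything a policy could gain in this way.

**Relevance to RLHF.** Offline comparisons are mostly against typical outputs, while fine-tuning looks for exceptional ones. A decisive rater lets every good output win every time, so the data cannot order the good outputs. A noisy rater occasionally prefers the worse output, and the frequency of these upsets measures the margin. In our model this effect changes regret by a power of $K$.

**Contributions of this paper.**

(i) We compare warmPref-PS with every policy and every non-adaptive choice of pairs, for arbitrary atomless i.i.d. priors (Theorem 4.4). In the Gaussian model this gives Bayes-optimal regret up to logarithmic factors in regret and dataset size, uniformly in $K,N,T,\beta,\lambda$ (Theorem 4.5).

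(ii) We determine the exponent of the optimal regret (Theorem 4.7). We also separate noisy raters from perfect ones by a factor nearly linear in $K$ (Corollary 4.6).

(iii) We give a policy that approaches the optimal exponent with $\beta$ and $\lambda$ unknown (Theorem 5.1).

**Related work.** The closest result is due to Sellke and Valiant [4], who proved the conjecture of Guha and Munagala [5] that posterior sampling makes at most twice as many mistakes as any policy. Their theorem requires independent arms, so it does not apply after conditioning on comparisons. We borrow their idea of ordering two posterior draws by their largest values. We also use the standard transfer of confidence bounds to posterior samples [6].

The bounds in [1, 2] are built on informative sets and contain a $\sqrt T$ term. Polylogarithmic Bayesian regret bounds without preference data appear in [7, 8]. Offline *reward* data is studied in [9, 10], and [9] shows that an unknown deterministic bias prevents any guaranteed gain.

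Ranking by counting wins is classical and has optimality properties for ranking problems [11, 12]. The quantity $K^2/N$ appears in Valiant's lower bound for finding a maximum in parallel [13]. It is known that noise can make binary data more informative, both in matrix completion [14] and in reward inference [15]. In a different problem, offline reward optimization, Aouad et al. [16] find one scaling law for both deterministic and noisy preferences. We are not aware of an earlier comparison with the Bayes-optimal policy for bandits with offline preferences.

## 2 Preliminaries

There are $K\ge2$ arms and $T\ge2$ rounds. Pulling arm $i$ returns $\theta_i$ plus independent $\mathcal N(0,\sigma^2)$ noise. This is the linear model of [1] with the standard basis as action set. Throughout, $L=10\log(KT)$, and $c,C$ denote positive absolute constants.

The rater assigns arm $i$ a *level* $\vartheta_i$. The pairs $(\theta_i,\vartheta_i)$ are i.i.d. copies of a pair $(\theta_0,\vartheta_0)$ with atomless marginals. Given all parameters, comparisons are independent, and
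$$\mathbb P(i\text{ beats }j)=s\big(\beta(\vartheta_i-\vartheta_j)\big),\qquad s(z)=\frac1{1+e^{-z}},\qquad \beta\in(0,\infty].$$
Expressions with $\beta=\infty$ are understood as limits.

We assume that the rater is **monotone**. This means that for any two disjoint intervals $I$ and $I'$, with $I$ on the left, there is a nondecreasing $r:\mathbb R\to[0,1]$ such that
$$\mathbb P(\theta_0\in I'\mid\vartheta_0)=r(\vartheta_0)\,\mathbb P(\theta_0\in I\cup I'\mid\vartheta_0).\tag{1}$$
This is the monotone likelihood ratio property. It holds for every prior on $\theta_0$ if $\vartheta_0=\theta_0+\xi$, where $\xi$ is zero or is independent with a log-concave density.

The **Gaussian model** is the case $\sigma=1$, $\theta_0\sim\mathcal N(0,1)$ and $\xi\sim\mathcal N(0,\lambda^{-2})$, with $\lambda\in(0,\infty]$.

A *design of size $N$* is a list of at most $N$ pairs of arms. It may be random, but it is independent of the parameters. The offline dataset consists of these pairs and their winners. Drawing both arms of each pair from a distribution $\mu$, as in [1], is one example.

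**Notion of regret.** Let $A^\star$ be the best arm, $\theta^\star$ its mean, and $\Delta$ the gap between the two largest means. For a policy $\pi$ with actions $A_t$ and a tolerance $g\ge0$, define
$$\mathcal M_g(\pi)=\sum_{t=1}^T\mathbb P(\theta^\star-\theta_{A_t}>g),\qquad \mathcal{BR}(\pi)=\mathbb E\sum_{t=1}^T(\theta^\star-\theta_{A_t})=\int_0^\infty\mathcal M_g(\pi)\,dg .$$
Thus $\mathcal M_0$ is the expected number of mistakes studied in [4].

Let $G(t)=K\,\mathbb P(\theta_0>t)$ be the expected number of arms with mean above $t$. A tolerance $g$ is **admissible** if
$$G(t-g)\le G(t)+1\quad\text{whenever }G(t)\le2L .$$
Zero is always admissible.

## 3 The Preference-Warmed Posterior Sampling Algorithm

We analyze warmPref-PS [1] without modification, and denote it by $\pi_{\rm PS}$.

1. **Offline phase.** Condition the prior on the offline dataset.
2. **Online phase.** In round $t$, draw $\hat\theta_t$ from the current posterior of $\theta$, pull the arm with the largest coordinate, and condition on the reward.

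We give it $N'$ comparisons drawn from $\mu\otimes\mu$, and compare it with policies that use a design of size $N$. With $\mu_{\min}=\min_i\mu_i$, the two sizes are related by
$$N'(K\mu_{\min})^2\ge C_0NL,\qquad C_0=2^{21}.\tag{2}$$
For uniform $\mu$, this is a logarithmic factor more data. We have not optimized constants.

**Remark 3.1.** The analysis uses one statistic of the data. Retain each comparison of a pair $(i,j)$ independently with probability $\mu_{\min}^2/(\mu_i\mu_j)$. Let $D_i$ be the number of *defeats* of arm $i$ among the retained comparisons, where a pair $(i,i)$ counts as one defeat. The algorithm itself never computes these counts.

## 4 Analysis of warmPref-PS

We first find a set of promising arms that the offline data certifies, and show that no policy can get by with a much smaller one. We then bound the regret and evaluate the bound.

### 4.1 Informativeness of Offline Preference Data

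Let $q(y)=\mathbb E\,s(\beta(\vartheta_0-y))$ be the probability that an arm of level $y$ loses to a random opponent. For $y<x$, put $\delta(y,x)=\min\{1,\beta(x-y)\}$, and put $\delta(x,x)=0$.

**Definition 4.1.** For $x\in\mathbb R$, let
$$x^-=\inf\Big\{y\le x:\ \frac NK\,\delta(y,x)^2\Big(q(y)+\frac1K\Big)\le\frac1{256}\Big\},\qquad \alpha_N(x)=\mathbb P(\vartheta_0\ge x^-).\tag{3}$$
For $x=\pm\infty$, set $x^-=x$.

The set in (3) is an interval with right endpoint $x$. It consists of levels that $N$ comparisons cannot tell apart from $x$, even when the levels of all opponents are known. Counting defeats achieves essentially this resolution.

**Lemma 4.2.** Assume (2). Let $U(x)$ consist of the $\min\{K,\lfloor96(K\alpha_N(x)+L)\rfloor\}$ arms with the fewest defeats, with ties broken by index. For each $x$, with probability at least $1-5Ke^{-L}$, the set $U(x)$ contains every arm with $\vartheta_i\ge x$.

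The proof is in Appendix A.1. For the converse, let $\mathcal K$ be the set of powers of two in $[1,T/2]$. For $k\in\mathcal K$, put $w_k=\sigma/(2\sqrt{k-1})$, so that $w_1=\infty$. For $M\in\mathbb R$, define
$$I^-_k(M)=[M-w_k,\,M-g),\qquad I^+_k(M)=(M+g,\,M+w_k],$$
$$V_k(M)=K\inf_{x\in[-\infty,\infty]}\Big\{k\,\mathbb P\big(\theta_0\in I_k^-(M),\,\vartheta_0\ge x^-\big)+T\,\mathbb P\big(\theta_0\in I_k^+(M),\,\vartheta_0<x\big)\Big\}.\tag{4}$$
Here $M$ stands for the best competing mean. The first term charges $k$ pulls for each inferior arm that the data cannot dismiss. The second charges the whole horizon for dismissing a superior arm.

Write $p_j=(1-j/K)^{K-1}$ for $j\ge0$, and $p_j=1$ for $j<0$.

**Lemma 4.3.** Let $K\ge4L$ and $g\ge0$, and let $\pi$ be any policy using any design of size $N$. For each integer $2\le j\le L+2$ there is $M_j$ with $j\le G(M_j)<j+1$ such that
$$V_k(M_j)\le256\,\mathcal M_g(\pi)/p_j\quad\text{for all }k\in\mathcal K .$$

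The proof is in Appendix A.2.

### 4.2 Regret Bound

**Theorem 4.4.** Assume (1) and (2). For every $\beta\in(0,\infty]$, every design of size $N$, every policy $\pi$ using that design, and every admissible $g$,
$$\mathcal M_g(\pi_{\rm PS})\le CL^3\big(\mathcal M_g(\pi)+1\big)+CL^2\,\mathbb E\min\Big\{T,\frac{\sigma^2}{\max(g,\Delta)^2}\Big\}.$$

*Proof sketch.* Lemma 4.3 extracts a threshold from $\pi$ for each value $M_j$ and each scale $k$. Lemma 4.2 turns each threshold into a set determined by the data. The true best arm rarely lies outside the appropriate set, so the same holds for the best arm of a posterior sample. By symmetry, it suffices to count rounds in which the sampled maximum is not much below the true one. Such a round overestimates the pulled arm, which can happen only $O(Lk)$ times per arm at scale $k$. The complete proof is in Appendix A.3.

Up to logarithms, the additive term is the number of pulls needed to separate the two best arms from rewards alone, to accuracy $g$. It can dominate if the prior crowds the top arms together. In the Gaussian model it adds only polylogarithmic regret.

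To state this, define $t_1$ and $t_L$ by $G(t_1)=1$ and $G(t_L)=L$, and let
$$\Gamma_N(t)=K\inf_{x\in[-\infty,\infty]}\big\{\alpha_N(x)+T\,\mathbb P(\theta_0>t,\ \vartheta_0<x)\big\}.$$

**Theorem 4.5.** In the Gaussian model, assume (2). For all $\beta,\lambda\in(0,\infty]$ and every policy $\pi$ using a design of size $N$,
$$\mathcal{BR}(\pi_{\rm PS})\le CL^6\big(\mathcal{BR}(\pi)+1\big).$$
If $K\ge4L$, then also
$$\mathcal{BR}(\pi)\ge cL^{-3/2}\big(\Gamma_N(t_1)-4\big),\qquad \mathcal{BR}(\pi_{\rm PS})\le CL^{5/2}\big(\Gamma_N(t_L)+L\big).\tag{5}$$

See Appendix A.4 for the proof.

### 4.3 The Role of Competence

**Corollary 4.6.** Consider the Gaussian model with $\lambda=\infty$ and $K\ge4L$.

(a) If $\beta=\infty$, every policy using any design of size $N$ has regret at least $cL^{-3/2}\min\{T,K,K^2/N\}-1$.

(b) If $\beta=1/\sqrt{\log K}$, warmPref-PS with $CKL^3$ uniform comparisons has regret at most $CL^{7/2}$.

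Take $T=K$ and $N=CKL^3$. The rater who never errs leaves regret $\tilde\Omega(K)$, while the noisy rater leaves regret $\tilde O(1)$. As $\beta\to0$ the labels become coin flips, so the best deliberateness is an intermediate one.

For the full tradeoff, fix $\lambda$ and put
$$\rho=\frac{\lambda}{\sqrt{1+\lambda^2}},\qquad \ell=\sqrt{2\log K}.$$
Let $K\to\infty$ with
$$N=K^{1+a+o(1)},\qquad T=K^{\tau+o(1)},\qquad \beta\ge K^{-o(1)},\qquad \frac{\beta}{\rho\,\ell}\to b\in[0,\infty],\tag{6}$$
where $a,\tau>0$. A fixed finite $\beta$ has $b=0$. Define
$$u_\beta=\begin{cases}\sqrt a,&b\ge\sqrt a,\\[2pt] \dfrac{a+b^2}{2b},&0<b<\sqrt a,\\[4pt] \infty,&b=0,\end{cases}\qquad\quad u_\lambda=\Big(\min\Big\{\rho,\ \frac{1-\sqrt{\tau(1-\rho^2)}}{\rho}\Big\}\Big)_+ .\tag{7}$$

**Theorem 4.7.** In the Gaussian model under (6), let $\mathcal{BR}^\star$ be the infimum of the regret over all policies and all designs of size $N$. Then
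$$1+\mathcal{BR}^\star=K^{\gamma+o(1)},\qquad \gamma=\min\big\{\tau,\ 1-\min(u_\beta,u_\lambda)^2\big\}.$$
The same exponent is attained by warmPref-PS with $N$ comparisons from any $\mu$ with $K\mu_{\min}=K^{-o(1)}$.

The proofs are in Appendices A.4 and A.5. The two quantities in (7) describe separate bottlenecks. The data cannot order arms whose standardized level exceeds $u_\beta\ell$, because they almost never lose. Arms above $u_\lambda\ell$ must be tried even if their levels are known, because the rater may be wrong about them. Since $u_\beta$ is nonincreasing in $b$, greater deliberateness never improves the exponent in this regime.

## 5 A Practical Variant for Unknown Competence

Running warmPref-PS requires $\beta$, $\lambda$ and samples from a non-conjugate posterior. In the Gaussian model, the following policy needs none of these.

**Algorithm 1 (Audited shortlist).** The inputs are the defeat counts $D_i$ from uniform comparisons, the horizon $T$, and a slack $\epsilon>0$.

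1. Pull arms $1,\dots,n_0$ once each, where $n_0=\lceil L^2\rceil$, and call the rewards $R_i$. Put $S_i=1$ if arm $i$ is among the $\lfloor K/2\rfloor$ arms with the fewest defeats, and $S_i=-1$ otherwise.
2. Let $\hat\rho$ be $\sqrt{\pi/2}\,n_0^{-1}\sum_{i\le n_0}S_iR_i$, clipped to $[1/L,1]$. Let $\hat u$ be $u_\lambda$ from (7), evaluated at $\hat\rho$ and $\tau=\log T/\log K$.
3. Put $n=\min\{K,\lceil K^{1-\hat u^2+\epsilon}\rceil\}$, and let $D_{(n)}$ be the $n$-th smallest defeat count. Set $U=\{i:\sqrt{D_i}\le\sqrt{D_{(n)}}+2\sqrt L\}$.
4. Run UCB afresh on $U$ for the remaining rounds.

**Theorem 5.1.** In the Gaussian model under (6), Algorithm 1 with $N$ uniform comparisons has regret at most $K^{\gamma+2\epsilon}$ for all large $K$.

The proof is in Appendix A.6.

**Remark 5.2.** Hao et al. [2] regard $\lambda$ as hard to estimate, since only one environment is seen. With many arms, one environment contains many independent rater errors, and a few pulls reveal their scale. The errors here are random, so there is no conflict with the impossibility result of [9].

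## 6 Numerical Illustration

The table evaluates $\gamma$ at $T=K$. Its entries come from Theorem 4.7, not from simulation. Without offline data the exponent is $1$.

| Rater | $N=K^{1.1}$ | $N=K^{1.3}$ | $N=K^{1.5}$ | $N=K^{2}$ |
|---|---|---|---|---|
| $\lambda=\infty$, $\beta=\infty$ | 0.90 | 0.70 | 0.50 | 0 |
| $\lambda=\infty$, $\beta=\ell/4$ | 0.89 | 0.47 | 0 | 0 |
| $\lambda=\infty$, $\beta=1$ | 0 | 0 | 0 | 0 |
| $\lambda=3$, $\beta=\infty$ | 0.90 | 0.70 | 0.50 | 0.48 |
| $\lambda=3$, $\beta=1$ | 0.48 | 0.48 | 0.48 | 0.48 |
| $\lambda=1$, $\beta=1$ | 0.83 | 0.83 | 0.83 | 0.83 |

With $K^{1.1}$ comparisons, even the noisy and poorly informed rater in the last row is better than the flawless rater in the first.

## 7 Conclusion

For arms that are i.i.d. under the prior, uniform comparisons followed by posterior sampling compete with every non-adaptive design and every online policy. The resulting regret formula shows that accurate labels and informative labels are different things.

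Our results do not cover general linear action sets or non-identical priors. We also do not know whether the logarithmic factor in (2), or the additive term in Theorem 4.4, can be removed. The restriction to non-adaptive designs is necessary, since a knockout tournament judged by a flawless rater finds the best arm in $K-1$ comparisons.

## A Appendix

| Section | Contents |
|---|---|
| A.1 | Defeat counts and the proof of Lemma 4.2 |
| A.2 | Arbitrary policies and the proof of Lemma 4.3 |
| A.3 | Posterior sampling and the proof of Theorem 4.4 |
| A.4 | Proofs of Theorem 4.5 and Corollary 4.6 |
| A.5 | Proof of Theorem 4.7 |
| A.6 | Proof of Theorem 5.1 |

We generate a stream of rewards for each arm in advance. The $n$-th pull of an arm reveals the $n$-th entry of its stream.

### A.1 Understanding Defeat Counts

For probability measures, let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over products, and the total variation distance is at most $H$.

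**Lemma A.1.** Let $y<x$ and $z\in\mathbb R$. Put $\delta=\delta(y,x)$, $p=s(\beta(z-y))$ and $p'=s(\beta(z-x))$. Then:

(a) $H^2(\mathrm{Ber}(p),\mathrm{Ber}(p'))\le2\delta^2p$.

(b) If $z\le x$, then $p-p'\ge\delta p/4$.

*Proof.* For finite $\beta$, we have the identity
$$p-p'=p(1-p')\big(1-e^{-\beta(x-y)}\big),$$
and the last factor lies in $[\delta/2,\delta]$. Part (a) follows from $H^2\le(p-p')^2/p+(p-p')^2/(1-p')$. Part (b) follows from $1-p'\ge1/2$. For $\beta=\infty$, take limits. ∎

**Proof of Lemma 4.2.** The cases $x=\pm\infty$ are trivial. Let
$$\hat q(y)=\frac1K\sum_js(\beta(\vartheta_j-y)),\qquad m=2N'K\mu_{\min}^2\ge2C_0LN/K .$$
Given $\vartheta$, the count $D_i$ is binomial with mean $m\hat q(\vartheta_i)$. For a binomial variable with mean $\nu$, the Chernoff exponent at $d$ is at least $d\log(d/\nu)-d+\nu\ge(\sqrt d-\sqrt\nu)^2$. Hence, with probability at least $1-2Ke^{-L}$,
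$$\big|\sqrt{D_i}-\sqrt{m\hat q(\vartheta_i)}\big|\le\sqrt L\quad\text{for all }i.\tag{8}$$

Put $h=K\alpha_N(x)+L$. We claim that, with probability at least $1-3e^{-L}$,
$$\#\big\{i:\sqrt{m\hat q(\vartheta_i)}\le\sqrt{m\hat q(x)}+4\sqrt L\big\}\le96h.\tag{9}$$
Under (8), every arm outside the set in (9) has more defeats than every arm with $\vartheta_i\ge x$. So the claim implies the lemma.

We may assume $96h<K$. Choose $y$ with $K\,\mathbb P(\vartheta_0\ge y)=48h$. Then $y<x^-$ and $Kq(y)\ge24h$. By Chernoff bounds, each of the following fails with probability at most $e^{-L}$:

- At most $96h$ levels are at least $y$.
- At most $6h$ levels exceed $x$.
- $\hat q(y)\ge q(y)/2$.

Assume all three, and put $\delta=\delta(y,x)$. Since $K\hat q(y)\ge12h$, the levels at most $x$ contribute at least half of $\hat q(y)$. Lemma A.1(b) therefore gives $\hat q(y)-\hat q(x)\ge\delta\hat q(y)/8$.

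Since $y<x^-$ and $q(y)+1/K\le4\hat q(y)$, definition (3) gives $(N/K)\delta^2\hat q(y)>2^{-10}$. Consequently
$$\sqrt{m\hat q(y)}-\sqrt{m\hat q(x)}\ge\frac\delta{16}\sqrt{m\hat q(y)}>4\sqrt L .$$
As $\hat q$ is nonincreasing, no arm with level below $y$ is counted in (9). ∎

### A.2 Understanding an Arbitrary Policy

**Proof of Lemma 4.3.** Let $n_i$ be the number of pulls of arm $i$ under $\pi$, and let $M^{(i)}=\max_{l\ne i}\theta_l$. Define
$$Q_i=n_i\mathbf 1\{\theta_i<M^{(i)}-g\}+(T-n_i)\mathbf 1\{\theta_i>M^{(i)}+g\}.$$
Each of the two terms, summed over $i$, is at most the number of rounds with gap above $g$. Thus $\sum_i\mathbb EQ_i\le2\mathcal M_g(\pi)$.

Condition on the design, and ignore pairs $(i,i)$, which carry no information. At least $K/2$ arms take part in at most $4N/K$ comparisons. Fix such an arm $i$ and a scale $k\in\mathcal K$. Condition also on $M^{(i)}=M$, where $G(M)\le K/2$. We show that
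$$\mathbb E[Q_i\mid M]\ge V_k(M)/(32K).\tag{10}$$
Write $I^\pm$ for $I_k^\pm(M)$.

*Step 1: reduction to an offline test.* Let $Z$ consist of the dataset, the policy's random seed, and the parameters and reward streams of all other arms. The event $\{n_i\ge k\}$ is determined by $Z$ and the first $k-1$ rewards of arm $i$.

Set $\psi(Z)=1$ if this event has conditional probability at least $1/2$ when those rewards have mean $M$. Set $\psi(Z)=0$ otherwise. If $|\theta_i-M|\le w_k$, Pinsker's inequality shows that changing the mean from $M$ to $\theta_i$ changes this probability by at most $1/4$. Since $k\le T/2$,
$$8\,\mathbb E[Q_i\mid M]\ge k\,\mathbb P(\theta_i\in I^-,\psi=1\mid M)+T\,\mathbb P(\theta_i\in I^+,\psi=0\mid M).\tag{11}$$

*Step 2: the best test is monotone.* Replace $\psi$ by a test that minimizes the right side of (11). By (1), the signed measure
$$\zeta(dx)=T\,\mathbb P(\theta_0\in I^+,\vartheta_0\in dx)-k\,\mathbb P(\theta_0\in I^-,\vartheta_0\in dx)$$
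is nonpositive to the left of some point $x_0$ and nonnegative to its right. If $\zeta$ has constant sign, a constant test is optimal.

Otherwise, fix the other arms' parameters, and let $W$ be the number of wins of arm $i$. For finite $\beta$, the likelihood of $\vartheta_i=x$ is proportional to $e^{\beta(x-x_0)W}f(x)$, where $f>0$ does not depend on the outcomes. An optimal test equals $1$ exactly when
$$\int e^{\beta(x-x_0)W}f(x)\,\zeta(dx)>0,$$
and this integral is nondecreasing in $W$. For $\beta=\infty$, the outcomes locate $\vartheta_i$ between consecutive opponent levels. An optimal test then accepts all such cells from some cell onward.

In every case, $\varphi(x)=\mathbb P(\psi=1\mid\vartheta_i=x,M)$ is nondecreasing.

*Step 3: the test has limited resolution.* Given $M$, a specified opponent is the best of the other arms with probability $1/(K-1)$. Otherwise its law is the prior conditioned on $\theta_0\le M$, an event of probability at least $1/2$. By Lemma A.1(a), the laws of the opponents' parameters and the outcomes under $\vartheta_i=y$ and under $\vartheta_i=x>y$ satisfy
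$$H^2\le\frac{4N}K\cdot2\delta(y,x)^2\Big(2q(y)+\frac1{K-1}\Big)\le16\,\frac NK\,\delta(y,x)^2\Big(q(y)+\frac1K\Big).$$

Let $x_*=\inf\{x:\varphi(x)\ge1/2\}$. If $x_*$ is finite and $x_*^-<y<x_*$, let $x\downarrow x_*$ in the last display. Together with (3), this gives $\varphi(y)\ge1/4$.

Thus $\varphi\ge1/4$ on $(x_*^-,\infty)$ and $1-\varphi\ge1/2$ on $(-\infty,x_*)$. Both statements also hold if $x_*$ is infinite. Since $\psi$ is independent of $\theta_i$ given $\vartheta_i$ and $M$, the right side of (11) is at least $V_k(M)/(4K)$. This proves (10).

*Step 4: choosing $M_j$.* Let $\bar V(M)=64\sum_i\mathbb E[Q_i\mid M^{(i)}=M]$, now averaging over the design as well. By (10), $\max_kV_k(M)\le\bar V(M)$ for almost every $M$ with $G(M)\le K/2$. Moreover, $\mathbb E\,\bar V(M^{(1)})\le128\,\mathcal M_g(\pi)$.

The event $j\le G(M^{(1)})<j+1$ has probability $p_j-p_{j+1}\ge p_j/2$. Some value $M_j$ in this range therefore has the required property. ∎

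### A.3 Understanding Posterior Sampling

Let the history at round $t$ include the offline data, the retention coins of Remark 3.1, and all earlier actions and rewards. Given this history, $\theta$ and $\hat\theta_t$ are i.i.d. Write
$$\hat\theta_t^\star=\max_i\hat\theta_{t,i},\qquad o_t=\hat\theta_t^\star-\theta_{A_t}.$$
So $o_t$ is the amount by which the sample overestimates the pulled arm.

Call a vector $v\in\mathbb R^K$ *consistent* at round $t$ if, for every arm $i$ with $n\ge1$ earlier pulls, $v_i$ is within $\sigma\sqrt{2L/n}$ of that arm's average reward. By a union bound, $\theta$ is inconsistent with probability at most $2KTe^{-L}$. The same holds for $\hat\theta_t$.

**Lemma A.2.** For $g\ge0$, let $E_t$ be the event that $\theta$ and $\hat\theta_t$ are both consistent and that
$$\hat\theta_t^\star\ge\theta^\star-g,\qquad o_t\ge\tfrac12\max(g,\Delta).$$
Then $\mathcal M_g(\pi_{\rm PS})\le1+2\sum_t\mathbb P(E_t)$. On $E_t$, arm $A_t$ has at most $8L\sigma^2/o_t^2$ earlier pulls. In particular, each arm is pulled in at most
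$$B_g=1+32L\min\{T,\sigma^2/\max(g,\Delta)^2\}$$
rounds in which $E_t$ holds.

*Proof.* Split the event $\{\theta^\star-\theta_{A_t}>g\}$ in two. If $\hat\theta_t^\star\ge\theta^\star-g/2$, then $o_t\ge(\theta^\star-\theta_{A_t})/2$, and both displayed inequalities hold.

Otherwise, $A_t\ne A^\star$ and $\hat\theta_t^\star<\theta^\star-g/2$. Exchanging $\theta$ and $\hat\theta_t$ shows that this event has the same probability as
$$\{A_t\ne A^\star,\ \hat\theta_t^\star>\theta^\star+g/2\}.$$
On the latter event $o_t>\Delta+g/2$, so again both inequalities hold.

Inconsistency contributes at most $8KT^2e^{-L}\le1$ in total. Finally, if both vectors are consistent and $A_t$ has $n\ge1$ earlier pulls, then $o_t\le2\sigma\sqrt{2L/n}$. ∎

**Proof of Theorem 4.4.** If $K<4L$, Lemma A.2 already gives the result. Assume $K\ge4L$, and put $R=\mathcal M_g(\pi)+1$. We repeatedly use $p_{j-1}\le e^2p_j$ for $j\le K/2$.

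Take the values $M_j$ from Lemma 4.3, and write $I^\pm_{jk}=I_k^\pm(M_j)$. For each of the $O(L^2)$ pairs $(j,k)$, choose $x_{jk}$ such that
$$kK\,\mathbb P(\theta_0\in I_{jk}^-,\vartheta_0\ge x_{jk}^-)+TK\,\mathbb P(\theta_0\in I_{jk}^+,\vartheta_0<x_{jk})\le256R/p_j.\tag{12}$$
Let $U_{jk}=U(x_{jk})$.

*Step 1: samples rarely leave these sets.* For $v\in\mathbb R^K$ with maximum $v^\star$, let $j(v)=\lfloor G(v^\star)\rfloor+2$. Call $v$ *covered* if $G(v^\star)\le L$ and, for every $k$ with $v^\star\in I^+_{j(v)k}$, the best arm of $v$ lies in $U_{j(v)k}$.

We have $\mathbb P(G(\theta^\star)>L)\le e^{-L}$. Suppose instead that $\theta$ fails the second condition at $(j,k)$. Outside the exceptional event of Lemma 4.2, some arm $i$ then satisfies
$$\theta_i\in I_{jk}^+,\qquad\vartheta_i<x_{jk},\qquad G(M^{(i)})\ge j-2 .$$
By independence of the arms and (12), this has probability at most $256Rp_{j-2}/(Tp_j)\le CR/T$.

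Hence $\theta$ is uncovered with probability at most $CL^2R/T$. The sets $U_{jk}$ are determined by the history, so the same bound holds for each $\hat\theta_t$. Rounds in which either vector is uncovered thus contribute at most $CL^2R$ to $\sum_t\mathbb P(E_t)$.

*Step 2: setting aside a few arms.* Call an arm *exceptional* if $G(\theta_i)\le L+4$, or if it belongs to some $U_{jk}$ with $K\alpha_N(x_{jk})\le2(L+4)$.

The sets $U_{jk}$ are nested, so there are at most $CL$ arms of the second kind. With probability at least $1-e^{-L}$, there are at most $CL$ of the first kind. By Lemma A.2, pulls of exceptional arms contribute at most $CL\,\mathbb EB_g+1$.

*Step 3: classifying the remaining rounds.* Suppose that $E_t$ holds, both vectors are covered, and $i=A_t$ is not exceptional. Put $j=j(\hat\theta_t)$. Admissibility has three consequences:

- $G(\hat\theta_t^\star-g)<j\le G(M_j)$, so $\hat\theta_t^\star>M_j+g$.
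- $G(M_j-g)\le L+4<G(\theta_i)$, so $\theta_i<M_j-g$.
- $G(\theta^\star)\ge G(\hat\theta_t^\star)-1$, so the event $\Omega_j=\{G(\theta^\star)\ge j-3\}$ holds.

Let $k$ be the largest element of $\mathcal K$ with $o_t\le w_k$. Then $\hat\theta_t^\star\in I_{jk}^+$ and $\theta_i\in I_{jk}^-$. Since $\hat\theta_t$ is covered, $i\in U_{jk}$. Since $i$ is not exceptional, $K\alpha_N(x_{jk})>2(L+4)$.

Either $o_t>w_{2k}$ or $T<4k$. In both cases, arm $i$ has fewer than $64Lk$ earlier pulls. The number of remaining rounds is therefore at most
$$\sum_{j,k}CLk\,X_{jk}\mathbf 1_{\Omega_j},\qquad X_{jk}=\#\{i\in U_{jk}:\theta_i\in I_{jk}^-\},\tag{13}$$
where the sum is over pairs with $K\alpha_N(x_{jk})>2(L+4)$.

*Step 4: bounding their expected number.* Fix such a pair, and write
$$y=x_{jk}^-,\qquad\alpha=\alpha_N(x_{jk}),\qquad\omega=\mathbb P(\theta_0\in I_{jk}^-,\vartheta_0\ge y).$$
By (1), the function $r(z)=\mathbb P(\theta_0\in I_{jk}^-\mid\vartheta_0=z,\ \theta_0<M_j-g)$ has a nondecreasing version. Also,
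$$\mathbb P(\theta_0<M_j-g,\ \vartheta_0\ge y)\ge\alpha-(L+4)/K\ge\alpha/2.$$
It follows that $r(z)\le2\omega/\alpha$ for all $z<y$.

Given $\Omega_j$, the arms are i.i.d. from the prior conditioned on $\{G(\theta_0)\ge j-3\}$. This event has probability at least $1/2$ and contains $\{\theta_0<M_j-g\}$. Arms with $\vartheta_i\ge y$ therefore contribute at most $2K\omega$ to $\mathbb E[X_{jk}\mid\Omega_j]$.

The set $U_{jk}$ is independent of $\theta$ given $\vartheta$. So, given $\Omega_j$, $\vartheta$ and $U_{jk}$, an arm with $\vartheta_i<y$ has $\theta_i\in I_{jk}^-$ with probability at most $r(\vartheta_i)\le2\omega/\alpha$. Since $|U_{jk}|\le144K\alpha$, we obtain $\mathbb E[X_{jk}\mid\Omega_j]\le CK\omega$.

Finally, $\mathbb P(\Omega_j)\le p_{j-3}\le Cp_j$. By (12), each term of (13) has expectation at most $CLR$, so the sum has expectation at most $CL^3R$. Adding the contributions of Steps 1 and 2 and applying Lemma A.2 proves the theorem. ∎

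### A.4 Regret Analysis Continued

We need three facts about the Gaussian model. The first two use that the standard normal hazard rate at $t$ is at most $1+t_+$.

First, every $g\le g_0:=1/(4L(\ell+2))$ is admissible, and $g_0\ge cL^{-3/2}$. Indeed, if $t\ge\ell+1$, the normal density on $[t-g,t]$ is at most $1/K$. If $t<\ell+1$ and $G(t)\le2L$, then
$$G(t-g)-G(t)\le(e^{g(\ell+2)}-1)\,2L\le1 .$$

Second, given the second largest mean, the largest is a standard normal conditioned to exceed it. Hence $\mathbb P(\Delta\le u)\le Cu\sqrt L$ for $u\le1$, and
$$\int_0^\infty\mathbb E\min\{T,\max(g,\Delta)^{-2}\}\,dg\le2\,\mathbb E\min\{\sqrt T,1/\Delta\}\le CL^{3/2}.\tag{14}$$

Third, a union bound gives, for every policy,
$$\int_{4\sqrt L}^\infty\mathcal M_g\,dg\le2KT\int_{4\sqrt L}^\infty e^{-g^2/8}\,dg\le1.\tag{15}$$

**Proof of Theorem 4.5.** Since $\mathcal M_g$ is nonincreasing in $g$, (15) gives
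$$\mathcal{BR}(\pi_{\rm PS})\le1+\frac{4\sqrt L}{g_0}\int_0^{g_0}\mathcal M_g(\pi_{\rm PS})\,dg .$$
Substituting Theorem 4.4 and using (14) proves the first claim.

For the lower bound in (5), apply Lemma 4.3 with $g=g_0$, $j=2$ and $k=1$. Admissibility gives $G(M_2-g_0)\le4$ and $M_2+g_0\le t_1$. Hence $V_1(M_2)\ge\Gamma_N(t_1)-4$. Now use $\mathcal{BR}(\pi)\ge g_0\mathcal M_{g_0}(\pi)$ and $p_2\ge e^{-4}$.

For the upper bound, fix $x$. Posterior sampling satisfies $\mathbb P(A_t\notin U(x))=\mathbb P(A^\star\notin U(x))$. So Lemma A.2 gives, for every $g\ge0$,
$$\mathcal M_g(\pi_{\rm PS})\le1+2|U(x)|\,\mathbb EB_g+2T\,\mathbb P(A^\star\notin U(x)).$$
By Lemma 4.2 and $\mathbb P(\theta^\star\le t_L)\le e^{-L}$,
$$\mathbb P(A^\star\notin U(x))\le6Ke^{-L}+K\,\mathbb P(\theta_0>t_L,\vartheta_0<x).$$
Integrate over $g\le4\sqrt L$, apply (14) and (15), and take the infimum over $x$. ∎

**Proof of Corollary 4.6.** (a) Here $q(y)=\mathbb P(\vartheta_0\ge y)$, and $\delta(y,x)=1$ for $y<x$. So (3) gives
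$$K\alpha_N(x)\ge\min\{K,\ K^2/(256N)-1\}\quad\text{for every }x<\infty .$$
The choice $x=\infty$ costs $T$ in $\Gamma_N(t_1)$. The claim follows from (5).

(b) Take $x=t_L$, so that the second term of $\Gamma_N(t_L)$ vanishes. Let $y=x-L^{-1/2}$. Since $y\le\ell$, we have $q(y)\ge s(-\sqrt2)/2$. Also $\delta(y,x)\ge1/L$.

If $N$ is a large constant times $KL^2$, it follows that $x^-\ge y$. Then $K\alpha_N(x)\le G(y)\le CL$, by the hazard rate bound. Now apply (2) and (5). ∎

### A.5 Computing the Regret Exponent

**Proof of Theorem 4.7.** Multiplying $N$ by $K^{o(1)}$ does not change $a$. By (2) and (5), it therefore suffices to show that $1+\Gamma_N(t)=K^{\gamma+o(1)}$ for $t\in\{t_1,t_L\}$. Both values of $t$ equal $(1+o(1))\ell$, and both have $G(t)=K^{o(1)}$. The variable $\rho\vartheta_0$ is standard normal, so we write $x_u=u\ell/\rho$.

*The first term.* Since $s(z)$ is within a factor of two of $\min(1,e^z)$, Laplace's method gives $q(x_v)=K^{-h_b(v)+o(1)}$ for $v\ge0$, where
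$$h_b(v)=\min_{0\le z\le v}\{z^2+2b(v-z)\}=\begin{cases}v^2,&v\le b,\\2bv-b^2,&v>b.\end{cases}$$
For $b>0$, the number $u_\beta$ is the solution of $h_b(v)=a$. For $b=0$, the function $h_b$ vanishes. For $v<0$, we have $q(x_v)\ge1/4$.

For fixed $v<u$, we have $\delta(x_v,x_u)=K^{-o(1)}$. So if $v<\min(u,u_\beta)$, the inequality in (3) eventually fails at $(y,x)=(x_v,x_u)$. This yields
$$K\alpha_N(x_u)\le K^{1-\min(u,u_\beta)^2+o(1)}\quad\text{for }0\le u\le1.\tag{16}$$

If $u_\beta<1$, then $a<1$. For any $v>u_\beta$, the inequality in (3) then eventually holds at $y=x_v$ for all $x\ge x_v$. Thus $x^-\le x_v$ for every $x<\infty$, and
$$1+K\alpha_N(x)\ge K^{1-u_\beta^2-o(1)}\quad\text{uniformly in }x<\infty.\tag{17}$$
This bound is trivial when $u_\beta\ge1$.

*The second term.* Suppose $\rho<1$. Given $\theta_0$, the variable $\rho\vartheta_0$ has law $\mathcal N(\rho\theta_0,1-\rho^2)$. Bound the conditional probability of $\{\vartheta_0<x_u\}$ from above by its value at $\theta_0=t$. Bound it from below, on $\{t<\theta_0\le t+1\}$, by its value at $t+1$. This gives
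$$TK\,\mathbb P(\theta_0>t,\vartheta_0<x_u)=K^{f(u)+o(1)},\qquad f(u)=\tau-\frac{(\rho-u)_+^2}{1-\rho^2}.$$
For $u\le\rho$,
$$f(u)-(1-u^2)=\tau-\frac{(1-\rho u)^2}{1-\rho^2}.\tag{18}$$
The right side is increasing on this range. It is nonnegative exactly when $u\ge(1-\sqrt{\tau(1-\rho^2)})/\rho$.

*Upper bound.* The choices $x=\infty$ and $x=-\infty$ give exponents $\tau$ and $1$. If $u_\lambda>0$, fix $0\le u<u_\lambda$. By (18),
$$TK\,\mathbb P(\theta_0>t,\vartheta_0<x_u)\le K^{1-u^2+o(1)}.\tag{19}$$
This also holds for $\rho=1$, where the left side is eventually zero. Combining (19) with (16) and letting $u\uparrow u_\lambda$ gives the exponent $\gamma$.

*Lower bound.* By (17), and since $x=\infty$ costs at least $T$, the exponent is at least $\min\{\tau,1-u_\beta^2\}$. It remains to show that it is at least $\min\{\tau,1-u_\lambda^2\}$, which is trivial if $\rho=1$.

For $\rho<1$, fix $u>u_\lambda$. Every $x\le x_u$ has first term at least $K^{1-u^2-o(1)}$. Every $x\ge x_u$ has second term at least $K^{f(u)-o(1)}$. If $u\ge\rho$, then $f(u)=\tau$, and otherwise (18) gives $f(u)\ge1-u^2$. Now let $u\downarrow u_\lambda$.

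The larger of the two lower bounds equals $\gamma$. ∎

### A.6 Unknown Competence

**Proof of Theorem 5.1.** If $\gamma=\tau$, the trivial bound $CT\sqrt L$ suffices, so assume $\gamma<\tau$. By (15), an event of probability $O(1/T)$ contributes $O(\sqrt L)$ to the regret. We discard such events without further comment. In particular, we assume (8), with $m=2N/K$.

*The audit is accurate.* Fix a small $\eta>0$. A constant fraction of the levels lie in $[\eta,2\eta]$. So Lemma A.1(b) gives $\hat q(\eta)-\hat q(2\eta)\ge K^{-o(1)}$.

Since $m=K^{a+o(1)}$, (8) shows that every arm above level $2\eta$ has fewer defeats than every arm below level $\eta$. Fewer than $\lfloor K/2\rfloor$ levels exceed $\eta$. Hence $S_i=1$ whenever $\vartheta_i>2\eta$. In the same way, $S_i=-1$ whenever $\vartheta_i<-2\eta$.

It follows that $S_iR_i$ differs from $\operatorname{sign}(\vartheta_i)R_i$ by at most $2|R_i|\mathbf 1\{|\vartheta_i|\le2\eta\}$. The last two sequences are each i.i.d. and subgaussian, with means $\rho\sqrt{2/\pi}$ and $O(\sqrt\eta)$. Therefore $|\hat\rho-\rho|\le C\sqrt\eta$, except with probability $Ce^{-c\eta n_0}=o(1/T)$.

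By continuity of (7), taking $\eta$ small ensures $|\hat u^2-u_\lambda^2|\le\epsilon/2$.

*The shortlist contains the best arm.* By (8), which also bounds the differences between order statistics, $U$ contains the $n$ arms of highest level. If $1-u_\lambda^2+\epsilon/2\ge1$, these are all the arms.

Otherwise, fix $u<u_\lambda$ with $u>0$ and $u^2>u_\lambda^2-\epsilon/4$. By a Chernoff bound, fewer than $K^{1-u_\lambda^2+\epsilon/2}\le n$ levels are at least $x_u$. So $U$ contains all these arms. By (19), the event $A^\star\notin U$ contributes at most $K^{\gamma+\epsilon}$ to the regret.

*The shortlist is small.* We claim $|U|\le K^{\gamma+7\epsilon/4+o(1)}$. This is trivial if $u_\lambda^2\le7\epsilon/4$. Otherwise, let $v=\sqrt{u_\lambda^2-7\epsilon/4}$. By a Chernoff bound, at least $n$ levels exceed $x_v$. By (8), every member of $U$ is then counted in (9) with $x=x_v$. The claim follows from (16).

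*The cost of UCB.* Suppose $A^\star\in U$. Given the parameters and $U$, UCB pulls an arm with gap $d>0$ at most $3+16\log T/d^2$ times in expectation [17, proof of Theorem 7.1]. Since $d\ge\Delta$, that arm costs at most
$$3d+CL\min\{\sqrt T,1/\Delta\}.$$
By (14) and the bound on $|U|$, the total cost is at most $K^{\gamma+7\epsilon/4+o(1)}$. The audit adds $O(L^{5/2})$, which completes the proof. ∎
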